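# The smoothness of lower dimensional approximations for stochastic programs

Claude

*Autonomous unpublished manuscript*

A stochastic program with $l$ random right-hand sides can be approximated by integrating exactly along an $r$-dimensional subspace and discretizing the other directions. Birge and Qi showed that this can preserve differentiability even when $r=1$. We ask how much smoothness can be guaranteed on a bounded region, with constants that may depend on $l$ and on the Lipschitz constant of the recourse function, but not on the size of the recourse problem. For normal distributions, we construct linear recourse problems showing that no choice of subspace guarantees the gradient a Hölder exponent above $r^2/(l+r-1)$. We then prove that a random subspace gives every smaller exponent, provided that $r$ and $l-r$ exceed a constant multiple of $\log l$. For $l\ge12000$, it follows that a Lipschitz gradient can be guaranteed if $r(r-1)>l-1$ and cannot if $r(r-1)<l-1$.

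**Keywords:** Stochastic programming, lower dimensional approximation, Lipschitz gradient, preintegration, $k$-plane transform.

## 1. Introduction

We study the two-stage problem

$$\text{minimize } c^{\mathrm T}x+\Psi(Tx)\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

in which $\Psi(z)=\int\psi(z-\xi)P(d\xi)$, $\xi\in\mathbb R^l$, and

$$\psi(w)=\min\{q^{\mathrm T}y: Wy=-w,\ W'y=h,\ y\ge0\}. \tag{1.2}$$

The rows $W'y=h$ are deterministic; section 6 treats the case without them. We assume that $\psi$ is finite, and we take $T=I$. After scaling $q$, the *recourse function* $\psi$ belongs to the class $\mathscr C$ of convex 1-Lipschitz functions on $\mathbb R^l$. Conversely, a maximum of $M$ affine functions has the form (1.2) with $O(M+l)$ rows and columns.

A *lower dimensional approximation* [1, section 4] replaces $P$ by a mixture $P^\nu$ of $K$ distributions, each carried by an affine subspace of dimension $r$, where $1\le r<l$. We write $\Psi^\nu$ for the resulting expectation. If $P$ is standard normal and the subspaces are translates of one linear subspace $H$, this is

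$$\Psi^\nu(x)=\sum_{i=1}^Kp_i\Psi_H(x-\beta_i),\qquad \Psi_H(x)=E\,\psi(x-\eta), \tag{1.3}$$

with $\eta$ standard normal in $H$ and $\beta_i\in H^\perp$.

Birge and Qi [1, theorem 4.5] prove that $\Psi^\nu$ is differentiable when $H$ is in general position. They raise the question of higher derivatives, and they leave the benefit for algorithms to later work. Related smoothing results appear in quasi-Monte Carlo integration [7, 8, 10]. These results concern a fixed integrand. Step sizes and convergence rates depend on a modulus of continuity of the gradient, and this modulus may deteriorate as the recourse problem grows. For normal $P$ the true function $\Psi$ has no such defect, since each of its derivatives is bounded uniformly over $\mathscr C$.

We show that the uniform smoothness of $\nabla\Psi_H$ is governed by the exponent

$$\sigma_*=\frac{r^2}{l+r-1}. \tag{1.4}$$

No Hölder exponent above $\sigma_*$ can be guaranteed, even when $H$ is chosen with knowledge of $\psi$. A random $H$ gives every exponent below $\sigma_*$ if

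$$r\ge6d\quad\text{and}\quad l-r\ge32d,\qquad\text{where } d=\lceil\log_2l\rceil+4. \tag{1.5}$$

Note that $\sigma_*>1$ exactly when $r(r-1)>l-1$. Thus one integrated dimension gives differentiability, but about $\sqrt l$ are needed for a uniformly Lipschitz gradient.

The closest quantitative work is in harmonic analysis. The Hessian of $\psi$ is a measure with mass $O(t^{l-1})$ on balls of radius $t$. For such measures, the $L^2$ method of Falconer [6] and Peres and Schlag [13] gives bounded projections along almost every $H$ when $r>(l+1)/2$. Dąbrowski, Orponen and Villa [4] obtain $L^p$ bounds for projections, and use pieces of hyperplanes to show sharpness. Bourgain [2] and Oberlin [12] combine the $L^2$ method with Kakeya estimates, and this approach has recently improved the Peres–Schlag theorem [9, 14]. To our knowledge, these works do not give the exponent (1.4) in the range (1.5), and they do not treat convex functions. Our proof is self-contained and does not assume the Kakeya conjecture.

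Section 2 constructs the counterexamples. Section 3 proves three lemmas on integrals over subspaces, and section 4 uses them to estimate a maximal function. Section 5 returns to stochastic programs, and section 6 discusses special cases.

Throughout, $m=l-r$, $B(x,t)$ is a closed ball, and $z_L$ is the projection of $z$ on a subspace $L$. Random subspaces are uniformly distributed, and $|Y|$ is Lebesgue measure in the appropriate dimension. Positive constants $c,C$ depend only on the dimensions and on fixed parameters such as exponents.

For $\sigma=k+t$ with $k$ an integer and $0<t\le1$, let $\|f\|_{\sigma,B}$ be the norm of $C^{k,t}(B)$. We take it to be infinite if the required derivatives do not exist. The value $\sigma=1$ corresponds to Lipschitz continuity.

## 2. Limits on smoothness

The examples have a kink along the boundary of a polytope with many facets. We choose the facets so that every subspace is very nearly parallel to one of them. For small $\rho>0$ and a large constant $C_0$, put

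$$\theta=\min\{\rho,\ (C_0\rho^{l-1}\log(1/\rho))^{1/r}\}. \tag{2.1}$$

**LEMMA 2.1**

There is a maximal $\rho$-separated subset $\mathscr N$ of the unit sphere such that every affine subspace $F$ of codimension $r$ meeting $B(0,1/2)$ is within distance $\theta$ of a point of $\mathscr N$.

*Proof*

A maximal $\rho$-separated set is $\rho$-dense, so we may suppose that $\theta<\rho$. Take a Poisson process of intensity $\rho^{1-l}$ on the sphere. Call a point of the process isolated if all others are at distance at least $\rho$.

Fix $F$. Its intersection with the sphere contains at least $c\rho^{1-m}$ points $u$ whose caps $B(u,2\rho)$ are disjoint. The part of the cap $B(u,\rho)$ within $\theta/2$ of $F$ has area at least $c\theta^r\rho^{m-1}$. With probability at least $c\theta^r\rho^{m-l}$, the larger cap contains exactly one point of the process, and that point lies in this part. Such a point is isolated.

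These events are independent. Hence the probability that no isolated point is within $\theta/2$ of $F$ is at most $\exp(-c\theta^r\rho^{1-l})=\rho^{cC_0}$.

There is a family of at most $\rho^{-C}$ admissible subspaces, with $C$ independent of $C_0$, whose distance functions approximate that of every admissible $F$ to within $\theta/2$ on the sphere. For large $C_0$, some realization succeeds for the whole family. Extend its isolated points to a maximal $\rho$-separated set. □

The cardinality $M$ of $\mathscr N$ is of order $\rho^{1-l}$. Define

$$g(w)=\max_{n\in\mathscr N}n\cdot w-1.$$

The maximum is attained at a point of $\mathscr N$ nearest to $w$. Therefore

$$g(w)=n\cdot(w-n)\quad\text{on } B(n,\rho/2),\qquad n\in\mathscr N. \tag{2.2}$$

Our first bound allows the subspaces to have different directions and to carry arbitrary distributions.

**THEOREM 2.2**

Let $\psi=\max\{g,0\}$, $0<\sigma\le1$ and $R\ge1$. Let $P^\nu$ be any probability measure with finite mean that is carried by $K$ affine subspaces of dimension $r$ and satisfies $P^\nu(B(0,R))\ge1/2$. Then

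$$\|\nabla\Psi^\nu\|_{\sigma,B(0,R+2)}\ge\frac{c}{KR^r}\,M^{\frac\sigma r-\frac{r-\sigma}{l-1}}(\log M)^{-\sigma/r}. \tag{2.3}$$

The exponent of $M$ is positive exactly when $\sigma>\sigma_*$.

*Proof*

One of the subspaces has mass at least $1/(2K)$ in $B(0,R)$. Let $H$ be its direction. By covering, it contains a point $\xi_0\in B(0,R)$ such that the set $V=(\xi_0+H)\cap B(\xi_0,\rho/4)$ has mass at least $c\rho^r/(KR^r)$.

Lemma 2.1 with $F=H^\perp$ gives $n\in\mathscr N$ with $|n_H|\le\theta$. Put $x=\xi_0+n$ and $\delta=\rho\theta$. For $\xi\in V$, the number $t=n\cdot(\xi_0-\xi)$ satisfies $|t|\le\delta/4$. By (2.2),

$$\psi(x-\xi+\delta n)-2\psi(x-\xi)+\psi(x-\xi-\delta n)=\delta-|t|\ge\delta/2.$$

For all other $\xi$ the left side is nonnegative, by convexity. The second difference of $\Psi^\nu$ is therefore at least $c\rho^r\delta/(KR^r)$. It is also at most $C\delta^{1+\sigma}$ times the norm in (2.3). Now substitute (2.1). □

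Differences of higher order have no sign, so other facets could cancel the contribution of the chosen one. We avoid this by working at the edge of the projection of the polytope.

**THEOREM 2.3**

For every $1\le r<l$ and every $\sigma>\sigma_*$,

$$\sup_\psi\ \inf_{\dim H=r}\ \|\nabla\Psi_H\|_{\sigma,B(0,2)}=\infty,$$

where the supremum is over the recourse functions in $\mathscr C$.

*Proof*

Let $\tilde g$ be the convolution of $g$ with a smooth radial probability density, scaled to have support in $B(0,\rho/4)$. Then $\tilde g\in\mathscr C$ and $\tilde g\ge g$. Moreover $\tilde g=g$ on each $B(n,\rho/4)$, and the derivatives of $\tilde g$ of order $N\ge1$ are $O(\rho^{1-N})$. Put

$$\psi=\max\{\tilde g,0\}=\tilde g+\tilde g_-,\qquad \tilde g_-=\max\{-\tilde g,0\}.$$

Given $H$, choose $n\in\mathscr N$ with $|n_H|\le\theta$, and a unit vector $u\in H^\perp$ with $|u-n|\le2\theta$. We claim that

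$$g(w)\le0\quad\text{implies}\quad u\cdot(w-n)\le10\rho\theta. \tag{2.4}$$

Since $\mathscr N$ is $\rho$-dense, $g(w)\le0$ gives $|w|\le1+\rho^2$. We may assume that $u\cdot w\ge u\cdot n$, and $u\cdot n\ge1-2\rho^2$. Then $|w-u|^2\le7\rho^2$, so $|w-n|\le5\rho$. As $n\cdot(w-n)\le0$, we obtain $u\cdot(w-n)\le|u-n||w-n|\le10\rho\theta$.

Let $\delta=11\rho\theta$ and $v(t)=E\,\tilde g_-(n+tu-\eta)$. By (2.4), $v(t)=0$ for $t\ge\delta$. By (2.2), $\tilde g(n-\delta u-\eta)\le-\delta/2$ whenever $|\eta|\le\rho/8$. Hence $v(-\delta)\ge c\rho^r\delta$.

Fix an integer $N\ge\max\{r+2,\sigma+1\}$ and take $N$th differences at the nodes $t=-\delta,\delta,3\delta,\ldots$. The difference of $v$ has absolute value $v(-\delta)$. The difference of $E\,\tilde g(n+tu-\eta)$ is $O(\rho^{1-N}\delta^N)=O(\rho^{r+1}\delta)$. Thus the difference of $\Psi_H(n+tu)$ has absolute value at least $c\rho^r\delta$.

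Maxima of finitely many supporting affine functions approximate $\psi$ uniformly on compact sets. Since they are 1-Lipschitz, their expectations approximate $\Psi_H$ on $B(0,2)$ uniformly in $H$. So one recourse function satisfies the same bound for all $H$, with a smaller $c$. For this function,

$$\|\nabla\Psi_H\|_{\sigma,B(0,2)}\ge c\rho^r\delta^{-\sigma}\ge c\rho^{\,r(1-\sigma/\sigma_*)}(\log(1/\rho))^{-\sigma/r}.$$

Let $\rho\to0$. □

## 3. Integrals over subspaces

In this section and in lemma 4.1, $d$ is any integer with $2\le d<r$, and

$$j=r-d,\qquad \tau=m\,2^{2-d}.$$

For a subspace $L$, let $G_t^Lf(x)=Ef(x+t\zeta)$, with $\zeta$ standard normal in $L$. We omit $L$ when it is the whole space. The Fourier multiplier of $G_t^L$ is $\exp(-t^2|\omega_L|^2/2)$.

Put $e_s(z)=\exp(-|z|^2/2s^2)$ and $\gamma=s^2/(s^2+t^2)$. Completing the square gives, for bounded $f$,

$$G_t^L(e_sf)(z)=\gamma^{(\dim L)/2}\exp\Big(-\frac{\gamma|z_L|^2+|z_{L^\perp}|^2}{2s^2}\Big)\,G^L_{t\sqrt\gamma}f(\gamma z_L+z_{L^\perp}). \tag{3.1}$$

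If $t\le s$, then $1/2\le\gamma\le1$, and a change of variables yields

$$\int|G^L_{t\sqrt\gamma}f|^2e_s^4\ \le\ \|G_t^L(e_sf)\|_2^2\ \le\ \int|G^L_{t\sqrt\gamma}f|^2e_s^2. \tag{3.2}$$

**LEMMA 3.1**

Let $L$ be a random $j$-dimensional subspace of a Euclidean space, and let $|\omega\wedge\omega'|$ be the area of the parallelogram spanned by $\omega$ and $\omega'$. Then

$$E\,e^{-|\omega_L|^2}\le C|\omega|^{-j},\qquad E\,e^{-|\omega_L|^2-|\omega'_L|^2}\le C|\omega\wedge\omega'|^{-j}.$$

*Proof*

Realize $L$ as the row space of a standard normal matrix $X$ with $j$ rows. The event $\|X\|\le1$ has positive probability and is independent of $L$. On this event, $|X\omega|\le|\omega_L|$ for all $\omega$. So it suffices to prove the bounds with $X\omega$ and $X\omega'$ in place of the projections. They hold because $X\omega$ and $(X\omega,X\omega')$ have densities bounded by $|\omega|^{-j}$ and $|\omega\wedge\omega'|^{-j}$. □

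For a Borel subset $V$ of the unit ball and a subspace $D$, define

$$Y_D(V,\gamma)=\{y\in D^\perp:|V\cap(y+D)|\ge\gamma\}.$$

Part (a) of the next lemma is an elementary form of the recursion of Bourgain [2] and Oberlin [12], with Drury's X-ray estimate [5] as its basic step. Part (b) restricts it to subspaces that nearly contain a given vector.

**LEMMA 3.2**

Let $V$ lie in the unit ball of $\mathbb R^{m+d}$ and let $D$ be a random $d$-dimensional subspace. With constants depending on $\gamma>0$:

(a) $E\,|Y_D(V,\gamma)|^{2^{1-d}}\le C|V|^2$. This also holds for $d=1$.

(b) For every unit vector $v$ and every $R>0$,
$$E\big[\,|Y_D(V,\gamma)|^{2^{2-d}}\,\mathbf 1\{\operatorname{dist}(v,D)\le R\}\big]\le CR^m|V|^2.$$

*Proof*

(a) Let $u$ be a random unit vector. Polar coordinates give

$$|V|^2=c\,E\int_{u^\perp}\iint\mathbf 1_V(y+su)\mathbf 1_V(y+tu)|s-t|^{m+d-1}\,ds\,dt\,dy.$$

Hence $V^u=Y_{\mathbb Ru}(V,\gamma')$ satisfies $E|V^u|\le C|V|^2$ for each fixed $\gamma'>0$. This proves the case $d=1$.

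For $d\ge2$, write $D=\mathbb Ru\oplus D'$ with $D'$ random in $u^\perp$. If $\gamma'$ is small, Fubini's theorem shows that $Y_D(V,\gamma)\subset Y_{D'}(V^u,\gamma')$, where the latter set is formed within $u^\perp$. By Jensen's inequality and induction, the expectation in (a) conditional on $u$ is at most $C|V^u|$. Average over $u$.

(b) We may take $R\le1$. Fix $u$, and let $V_t=\{z\in u^\perp:z+tu\in V\}$. The set $I=\{t\in[-1,1]:|V_t|\le|V|/\gamma'\}$ omits a length of at most $\gamma'$. For small $\gamma'$, each $y\in Y_D(V,\gamma)$ therefore belongs to $Y_{D'}(V_t,\gamma')$ for a set of $t\in I$ of length at least $\gamma'$.

Put $s=2^{2-d}\le1$. Apply the inequality $x\le x^s$ to the fraction of $Y_D(V,\gamma)$ covered by $Y_{D'}(V_t,\gamma')$, and integrate over $t$. This gives

$$\gamma'|Y_D(V,\gamma)|^s\le\int_I|Y_{D'}(V_t,\gamma')|^s\,dt.$$

By (a) for $d-1$, we get $E[\,|Y_D(V,\gamma)|^s\mid u]\le C|V|^2$ for every $u$.

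Given $D$, the vector $u$ is uniform on the unit sphere of $D$. If $\operatorname{dist}(v,D)\le R$, the event $|u-v|\le3R$ has conditional probability at least $cR^{d-1}$. Its unconditional probability is at most $CR^{m+d-1}$. Thus the expectation in (b) is at most $CR^{1-d}R^{m+d-1}|V|^2$. □

A *test function* on an $r$-dimensional space is a smooth function supported in the unit ball whose derivatives of orders $0,\ldots,2r$ are bounded by 1.

A large integral against a test function may come from a small set, to which lemma 3.2 does not apply directly. The next lemma finds a ball in which a fixed proportion of the $j$-dimensional slices are large in a quadratic sense. The choice of ball is a variant of Wolff's two-ends reduction [16]. The proof also uses the energy method for projections [11, chapter 9].

**LEMMA 3.3**

Fix $\epsilon>0$. Let $f$ be continuous on $\mathbb R^r$ with $|f|\le1$, and suppose that $|\int f\varphi|\ge\lambda$ for a test function $\varphi$ and some $0<\lambda\le1$. Put $\lambda_1=\lambda^{1+\epsilon}$. Then there are a point $x$ and powers of two $\rho\le R\le1$ with

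$$|x|\le C\log(2/\lambda),\qquad R\rho\ge c\lambda_1^{2/j}, \tag{3.3}$$

such that the following holds for a random $j$-dimensional subspace $L$, with probability at least $4/5$. The set of $y\in L^\perp$ with $|y|\le CR$ and

$$\int_{\eta\in L,\,|\eta|\le R}|G^L_\rho f(x+y+\eta)|^2d\eta\ge c\lambda_1^2\rho^{-j} \tag{3.4}$$

has measure at least $cR^d$.

*Proof*

*Step 1: choice of the ball.* Put $\alpha=j/(1+\epsilon)<j$ and $\kappa=r-\alpha>d$. Define

$$S=\sup\Big\{e^{-|x|}R^{-\kappa}\rho^\alpha\int_{B(x,R)}|G_\rho f|^2:\ x\in\mathbb R^r,\ 0<\rho\le R\le1\Big\}.$$

The expression in braces is at most $Ce^{-|x|}(R\rho)^\alpha$, so $S$ is finite. For $\rho'\le\rho$, Jensen's inequality gives

$$|G_\rho f|^2\le G_{\sqrt{\rho^2-\rho'^2}}\,|G_{\rho'}f|^2.$$

Consequently, restricting $\rho$ and $R$ to powers of two changes $S$ by at most a constant factor. Taking $\rho'=\rho/2$ and covering the space by balls of radius $\rho$, we also get

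$$|G_\rho f(x)|^2\le CSe^{|x|}\rho^{-2\alpha},\qquad 0<\rho\le1. \tag{3.5}$$

The function $u(t)=\int(G_{\sqrt t}f)\varphi$ has derivatives $u^{(k)}(t)=2^{-k}\int(G_{\sqrt t}f)\Delta^k\varphi$. By (3.5), these are $O(S^{1/2}t^{-\alpha/2})$ for $k\le r$ and $0<t\le1$. Taylor's formula about $t=1$ gives

$$\lambda\le|u(0)|\le\sum_{k<r}|u^{(k)}(1)|+\int_0^1t^{r-1}|u^{(r)}(t)|\,dt\le CS^{1/2}.$$

Choose $x$ and powers of two $\rho\le R$ at which the expression defining $S$ is at least $cS$. Then $\lambda^2\le Ce^{-|x|}(R\rho)^\alpha$, which is (3.3). The mass $\mu=\int_{B(x,R)}|G_\rho f|^2$ satisfies

$$\mu R^{-d}\ge c\lambda^2(R\rho)^{j-\alpha}\rho^{-j}\ge c\lambda_1^2\rho^{-j}. \tag{3.6}$$

Now move the origin to $x$. By the choice of the ball,

$$\int_{B(z,R')}|G_{\rho'}f|^2\le C\mu e^{|z|}(R'/R)^\kappa(\rho/\rho')^\alpha\qquad(0<\rho'\le R'\le1). \tag{3.7}$$

*Step 2: two moment bounds.* Let $\pi$ be the measure with density $|G_\rho f|^2$ on $B(0,R)$. Then $\pi(B(z,t))\le C\mu(t/R)^\kappa$ for all $z$ and $t$. This follows from (3.7) for $\rho\le t\le R$ and from (3.5) for $t<\rho$, and it is trivial for $t>R$.

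Let $a(y)^2$ be the density of the projection of $\pi$ on $L^\perp$. Thus $\int a^2=\mu$ for every $L$. Polar coordinates and $\kappa>d$ give

$$E\int a^4=c\iint|z-z'|^{-d}\pi(dz)\pi(dz')\le C\mu^2R^{-d}. \tag{3.8}$$

Let $b(y)^2$ be the left side of (3.4), and put $w(y)=\exp(-|y|^2/8R^2)$. Take $s=4R$ and $F=e_sf$. Choose $t\in[\rho,s]$ so that $t\sqrt\gamma=\rho$ in (3.2). Then $\int b^2w\le C\|G_t^LF\|_2^2$. Lemma 3.1 shows that

$$E\,e^{-t^2|\omega_L|^2}\le C\min\{1,(\rho|\omega|)^{-j}\}\le C\sum_{k\ge0}2^{-kj}e^{-4^{-k}\rho^2|\omega|^2}.$$

Apply Plancherel's theorem, then the right inequality of (3.2), and then (3.7) on balls of radius $R$. We obtain

$$E\int b^2w\le C\sum_{k\ge0}2^{-kj}\|G_{2^{-k}\rho}F\|_2^2\le C\mu\sum_{k\ge0}2^{-k(j-\alpha)}\le C\mu. \tag{3.9}$$

*Step 3: many large slices.* By Markov's inequality, with probability at least $4/5$ both (3.8) and (3.9) hold without the expectations, with larger constants. Fix such an $L$. Hölder's inequality gives

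$$\int a\ge\Big(\int a^2\Big)^{3/2}\Big(\int a^4\Big)^{-1/2}\ge c(\mu R^d)^{1/2}.$$

Since $G_\rho=G_\rho^{L^\perp}G_\rho^L$, Minkowski's inequality gives $a\le G_\rho^{L^\perp}b$. Also $a$ vanishes outside $B(0,R)$, and $\rho\le R$. Hence $\int a\le C\int bw$, and so $\int bw\ge c(\mu R^d)^{1/2}$.

By Cauchy–Schwarz and (3.9), the region $|y|>C'R$ contributes at most a third of this lower bound if $C'$ is large. The region $b^2<c'\mu R^{-d}$ contributes at most another third if $c'$ is small. The remaining set $Y$ contributes at most $(C\mu|Y|)^{1/2}$. Therefore $|Y|\ge cR^d$, and (3.6) gives (3.4) on $Y$. □

## 4. Estimation of the maximal function

For a bounded continuous function $f$ on $\mathbb R^l$ and an $r$-dimensional subspace $H$, let

$$\mathscr M_Hf(x)=\sup_\varphi\Big|\int_Hf(x+\eta)\varphi(\eta)\,d\eta\Big|,\qquad \mathscr M_Hf=\sup_x\mathscr M_Hf(x),$$

where $\varphi$ ranges over the test functions on $H$. Probabilities refer to a random $H$.

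We first prove two bounds that lose $d$ dimensions. The second concerns two functions separated in both position and frequency, and it gains enough from the separation to cover this loss.

**LEMMA 4.1**

Let $0<\delta,\lambda\le1$, and let $f_1,f_2\in L^2(\mathbb R^l)$ be smooth, with $|f_i|\le1$ and $|\nabla f_i|\le1/\delta$.

(a) Suppose that $|\omega|\ge A$ on the support of $\hat f_1$. If $b>2+\tau/4+(m+d)/j$, then
$$\Pr\{\mathscr M_Hf_1>\lambda\}\le CA^{-j}\delta^{-\tau/4}\lambda^{-b}\|f_1\|_2^2.$$

(b) Suppose that $|\omega_1\wedge\omega_2|\ge A$ whenever $\omega_i$ is in the support of $\hat f_i$. Let $b>b_0=4+\tau+(m+2d)/j$, and let $C_1$ be a sufficiently large constant. Let $\Omega$ be the event that there are $x_1,x_2$ with
$$x_1-x_2\in H,\qquad |x_1-x_2|>C_1\log(2/\lambda),\qquad \mathscr M_Hf_i(x_i)>\lambda\quad(i=1,2).$$
Then
$$\Pr(\Omega)\le CA^{-j}\delta^{-\tau}\lambda^{-b}\|f_1\|_2^2\|f_2\|_2^2.$$

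*Proof*

We begin with (b). Let $L$ be a random $j$-dimensional subspace of $H$, and put $D=H\cap L^\perp$. Then $L$ is uniform in $\mathbb R^l$. Given $L$, the subspace $D$ is uniform in $L^\perp$, which has dimension $m+d$.

For $H\in\Omega$, apply lemma 3.3 to $f_i$ on $x_i+H$. We obtain points $x_i'\in x_i+H$ and scales $\rho_i\le R_i$. By (3.3), $R_i\ge c\lambda_1^{1/j}$, and there are $O(\log^4(2/\lambda))$ possible choices of the four scales.

By (3.3) and the choice of $C_1$, the distance $|x_1'-x_2'|$ exceeds any prescribed constant. So, with conditional probability at least $1/2$, the subspace $L$ satisfies the conclusion of lemma 3.3 for both functions, and also

$$|(x_1'-x_2')_{L^\perp}|\ge1+\sqrt l.$$

Consider such an $L$. Let $z_i\in R_i\mathbb Z^l$ be nearest to $x_i'$. The vector $v=(z_1-z_2)_{L^\perp}$ satisfies

$$|v|\ge1,\qquad \operatorname{dist}(v,D)\le\sqrt l\,\max\{R_1,R_2\}. \tag{4.1}$$

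With $C_2$ large and $c_2$ small, put $B_i=B(z_i,C_2R_i)$ and consider the set

$$\Big\{y\in L^\perp:\int_{(y+L)\cap B_i}|G^L_{\rho_i}f_i|^2\ge c_2\lambda_1^2\rho_i^{-j}\Big\}.$$

Let $V_i$ be its image under the translation and dilation that take the projection of $B_i$ to the unit ball. This set is determined by $L$, $z_i$ and the scales. By Markov's inequality and the bounded overlap of the balls,

$$\sum_{z_i\in R_i\mathbb Z^l}|V_i|\le CR_i^{-m-d}\lambda_1^{-2}\rho_i^{\,j}\|G^L_{\rho_i}f_i\|_2^2. \tag{4.2}$$

Translating $x_i'$ by $u\in H^\perp$ changes the square root of the integral in (3.4) by at most $C|u|/\delta$. Hence (3.4) persists, with a smaller constant, for $|u|\le c\delta\lambda_1R_i$. It follows that, for a constant $\gamma>0$,

$$|Y_D(V_i,\gamma)|\ge c(\delta\lambda_1)^m,\qquad i=1,2. \tag{4.3}$$

Thus $\Pr(\Omega)/2$ is at most the probability that (4.1) and (4.3) hold for some scales and lattice points. Fix these and $L$, and apply lemma 3.2(b) to the smaller of $V_1$ and $V_2$. By Markov's inequality, the probability over $D$ is at most

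$$C\max\{R_1,R_2\}^m(\delta\lambda_1)^{-\tau}|V_1||V_2|.$$

Sum over $z_1,z_2$ by (4.2), and average over $L$. Plancherel's theorem and lemma 3.1 give

$$E\,\|G^L_{\rho_1}f_1\|_2^2\,\|G^L_{\rho_2}f_2\|_2^2\le C(\rho_1\rho_2A)^{-j}\|f_1\|_2^2\|f_2\|_2^2.$$

Moreover, $\max\{R_1,R_2\}^m(R_1R_2)^{-m-d}\le C\lambda_1^{-(m+2d)/j}$. Each choice of scales therefore contributes at most $CA^{-j}\delta^{-\tau}\lambda_1^{-b_0}\|f_1\|_2^2\|f_2\|_2^2$. Taking $\epsilon$ small in lemma 3.3 proves (b).

For (a), use one function and omit (4.1). By lemma 3.2(a), the probability of (4.3) over $D$ is at most $C(\delta\lambda_1)^{-\tau/2}|V_1|^2$. A probability is at most its square root, so it is also at most $C(\delta\lambda_1)^{-\tau/4}|V_1|$. Sum by (4.2), and use the first bound of lemma 3.1 together with $R_1\ge c\lambda_1^{1/j}$. □

Let $\mathscr B(\delta)$ consist of the functions in $L^2(\mathbb R^l)$ whose Fourier transforms are supported in $1/\delta\le|\omega|\le4/\delta$. Put

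$$p=\frac{l+r-1}{r}.$$

We now remove the loss by induction on scales, following the bilinear reduction of Tao, Vargas and Vega [15] in the form used by Bourgain and Guth [3]. The estimate below is unchanged by two rescalings, one in position and one in frequency. What remains after these two cases is the situation of lemma 4.1(b).

**THEOREM 4.2**

Suppose that (1.5) holds. For every $\epsilon>0$, $0<\delta\le1$, $f\in\mathscr B(\delta)$ and $\lambda>0$,

$$\Pr\{\mathscr M_Hf>\lambda\}\le C_\epsilon\delta^{-\epsilon}\,\delta^{r-1}\lambda^{-p}\|f\|_\infty^{p-2}\|f\|_2^2. \tag{4.4}$$

*Proof*

Take $d$ as in (1.5), so that $\tau\le m/(4l)$. Put $\vartheta=r/(2j)\in[1/2,3/5]$. Then

$$\vartheta(2j-\tau)\ge r-1,\qquad \vartheta b_0<p. \tag{4.5}$$

The first inequality is immediate. The second follows from $m\ge32d$, since

$$r\vartheta b_0=2r+4\vartheta d+\vartheta r\tau+2\vartheta^2(m+2d)\le2r+0.87m+3.84d<2r+m-1=rp.$$

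Let $\Gamma(\delta)$ be the least constant that can replace the factor $C_\epsilon\delta^{-\epsilon}$ in (4.4) at all scales in $[\delta,1]$. Normalize $\|f\|_\infty=1$. Then $\mathscr M_Hf\le C$, and Bernstein's inequality gives $\|f\|_2^2\ge c\delta^l$. Hence $\Gamma(\delta)$ is finite, and the estimate is trivial for $\lambda\le\delta^r$.

We may thus assume that $\delta^r\le\lambda\le C$. Fix $\epsilon<1/2$, let $\delta$ be small, and put

$$J=\delta^{-\epsilon},\qquad \Lambda=\log^2(1/\delta).$$

Take a smooth conical partition of unity subordinate to $O(J^{l-1})$ boundedly overlapping double cones $\{\omega:|\omega/|\omega|\pm n|\le1/J\}$, with unit axes $n$. It gives

$$f=\sum_nf_n,\qquad \|f_n\|_\infty\le C,\qquad \sum_n\|f_n\|_2^2\le C\|f\|_2^2.$$

The uniform bound holds because, on the annulus, each multiplier consists of two smooth bumps adapted to boxes.

Suppose that $|\int_Hf(x+\eta)\varphi(\eta)d\eta|>\lambda$. By a partition of unity on $H$ at scale $1/J$, write $\varphi$ as a sum of $O(J^r)$ functions $\varphi_z$, supported in balls $B(z,1/J)$ with centers in a lattice. The integral is the sum of the terms

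$$I(z,n)=\int_Hf_n(x+\eta)\varphi_z(\eta)\,d\eta.$$

Call $(z,n)$ significant if $|I(z,n)|>\lambda J^{-2l}$. The other terms have total absolute value at most $\lambda/2$, so there is a significant pair $(z_1,n_1)$. We claim that one of the following holds.

(i) $|\int_Hh(x+\eta)\varphi_z(\eta)d\eta|>c\lambda\Lambda^{-r}$ for some $z$, where $h$ is $f$ or one of the $f_n$.

(ii) $\mathscr M_Hf_n>c\lambda$ for some $n$.

(iii) There is a significant pair $(z_2,n_2)$ with $|z_1-z_2|>\Lambda/J$ and with $|n_1\pm n_2|>10/J$ for both signs.

Indeed, if (iii) fails, all significant entries of the array $I(z,n)$ lie in $O(\Lambda^r)$ rows and $O(1)$ columns. The sum over their union has absolute value at least $\lambda/2$. It equals the sum of these rows, plus the sum of these columns, minus their common entries. This gives (i) or (ii). We now bound the probability of each case.

*Case (i).* The function $\tilde h=h(\cdot/J)$ belongs to $\mathscr B(J\delta)$. It satisfies $\|\tilde h\|_2^2=J^l\|h\|_2^2$ and $\mathscr M_H\tilde h>cJ^r\lambda\Lambda^{-r}$. In the resulting estimate the powers of $J$ cancel, because $r-1-rp+l=0$. Summing over $h$, we bound the probability by

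$$C\Lambda^{rp}\,\Gamma(J\delta)\,\delta^{r-1}\lambda^{-p}\|f\|_2^2.$$

*Case (ii).* If $|n_H|>2/J$, the restriction of $f_n$ to any translate of $H$ has only frequencies of size at least $1/(J\delta)$. The smoothness of test functions then gives $\mathscr M_Hf_n\le C(J\delta)^{2r}=o(\delta^r)$, which contradicts (ii). Hence $|n_H|\le2/J$.

Let $U$ multiply $n$ by $J$ and fix $n^\perp$, and put $h=f_n\circ U^{-1}$. The frequencies of $h$ have size between $1/(2J\delta)$ and $6/(J\delta)$. So $h$ is a sum of $O(1)$ functions from classes $\mathscr B(\delta')$ with $J\delta/8\le\delta'\le8J\delta$. Each is bounded by $C$ and has squared $L^2$ norm at most $CJ\|f_n\|_2^2$. Since $|\eta|\le|U\eta|\le3|\eta|$ on $H$, we have $\mathscr M_Hf_n\le C\mathscr M_{UH}h$.

The subspace $H$ is a graph $\{\eta+(a\cdot\eta)n:\eta\in H_0\}$, with $H_0\subset n^\perp$, $a\in H_0$ and $|a|\le3/J$. The map $U$ sends $(H_0,a)$ to $(H_0,Ja)$. For $|a|\le3$, the uniform distribution is comparable with $da\,dH_0$. Therefore, for any Borel set $\mathscr U$ of subspaces,

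$$\Pr\{|n_H|\le2/J,\ UH\in\mathscr U\}\le CJ^{-r}\Pr\{H\in\mathscr U\}.$$

The powers of $J$ cancel again, since $J^{-r}J^{r-1}J=1$. Summing over $n$, we bound the probability by

$$C\,\Gamma(J\delta/8)\,\delta^{r-1}\lambda^{-p}\|f\|_2^2.$$

*Case (iii).* Fix a Schwartz function $\chi$ with Fourier support in the unit ball and with $|\chi|\ge1$ on $B(0,\sqrt l+2)$. Choose $k\in\mathbb Z^l$ with $|x-k|\le\sqrt l$, and define

$$h_i(y)=c\,f_{n_i}(y/J)\,\chi(y/J-k).$$

These functions satisfy the hypotheses of lemma 4.1(b) with $A=cJ^{-3}\delta^{-2}$. Absorbing $1/\chi$ into the test function shows that $\mathscr M_Hh_i(x_i)>\lambda J^{-2l}$ at $x_i=J(x+z_i)$. Also $x_1-x_2\in H$, and $|x_1-x_2|>\Lambda\ge C_1\log(2J^{2l}/\lambda)$.

By (4.5), the lemma applies with $b=p/\vartheta$. For fixed $k,n_1,n_2$, it bounds the probability by

$$CJ^C\delta^{2j-\tau}\lambda^{-p/\vartheta}v_{k,n_1}v_{k,n_2},\qquad v_{k,n}=\|f_n\chi(\cdot-k)\|_2^2\le C.$$

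A bound on a probability remains valid when raised to the power $\vartheta\le1$. Since $\vartheta\ge1/2$, we have $(v_{k,n_1}v_{k,n_2})^\vartheta\le C(v_{k,n_1}+v_{k,n_2})$. Use (4.5) and sum over $k,n_1,n_2$. The probability of (iii) is at most

$$CJ^{C_3}\delta^{r-1}\lambda^{-p}\|f\|_2^2,$$

where $C_3$ does not depend on $\epsilon$.

Combining the three cases, the best constant at a small scale $\delta$ is at most

$$C\Lambda^{rp}\,\Gamma(\delta^{1-\epsilon}/8)+C\delta^{-C_3\epsilon}.$$

For sufficiently small $\delta$, we have $\delta^{1-\epsilon}/8\ge2\delta$ and $C\Lambda^{rp}8^{C_3\epsilon}\delta^{C_3\epsilon^2}\le1/2$. Induction over dyadic ranges of $\delta$ now gives $\Gamma(\delta)\le C_\epsilon\delta^{-C_3\epsilon}$. Since $\epsilon$ is arbitrary, (4.4) follows. □

## 5. Approximation along a random subspace

We can now match theorem 2.3. The result holds for all of $\mathscr C$, so it also covers nonlinear convex Lipschitz recourse.

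**THEOREM 5.1**

Suppose that (1.5) holds and that $0<\sigma<\sigma_*$. For every $\psi\in\mathscr C$ there is a function $Z(H)$, with $EZ(H)\le C(l,r,\sigma)$, such that

$$\|\nabla\Psi_H\|_{\sigma,B(z,2)}\le Z(H)(1+|z|)^{l+1}\qquad\text{for all } z\in\mathbb R^l. \tag{5.1}$$

In particular, every approximation (1.3) satisfies

$$\|\nabla\Psi^\nu\|_{\sigma,B(0,2)}\le Z(H)\sum_ip_i(1+|\beta_i|)^{l+1}.$$

*Proof*

The distributional Hessian of $\psi$ is a positive semidefinite matrix of measures. Integrating its trace against a cutoff function, by parts, shows that its mass on any unit ball is at most $C$. Hence $f=e_{\sqrt2}\,\partial_i\psi$ is bounded by 1 and has total variation at most $C$.

Take a Littlewood–Paley decomposition $f=f_*+\sum_\delta f_\delta$ over $\delta=1,1/2,1/4,\ldots$, with $f_\delta\in\mathscr B(\delta)$. The low-frequency term $f_*$ has bounded derivatives of every order. The other terms satisfy $\|f_\delta\|_\infty\le C$ and $\|f_\delta\|_1\le C\delta$, so

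$$\|f_\delta\|_2^2\le C\delta. \tag{5.2}$$

Theorem 4.2 gives $\Pr\{\mathscr M_Hf_\delta>\lambda\}\le C\delta^{r-\epsilon}\lambda^{-p}$. Since $p>1$, integration over $\lambda$ yields

$$E\,\mathscr M_Hf_\delta\le C\delta^{(r-\epsilon)/p}. \tag{5.3}$$

As $r/p=\sigma_*$, this exponent exceeds $\sigma$ for small $\epsilon$.

A normal density on $H$ is a combination of translated test functions with summable coefficients. Thus $\|G^H_{\sqrt2}f_\delta\|_\infty\le C\mathscr M_Hf_\delta$. By Bernstein's inequality,

$$\|G^H_{\sqrt2}f_\delta\|_{\sigma,\mathbb R^l}\le C\delta^{-\sigma}\mathscr M_Hf_\delta.$$

Summing with (5.3), we find that $G^H_{\sqrt2}f$ has a representative with $E\|G^H_{\sqrt2}f\|_{\sigma,\mathbb R^l}\le C$.

Now $\partial_i\Psi_H=G_1^H\partial_i\psi$ in the sense of distributions. Identity (3.1), with $s=t=\sqrt2$, expresses this function as $G^H_{\sqrt2}f$ after a linear change of variables of norm at most 2 and multiplication by a smooth factor. Hence

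$$E\|\nabla\Psi_H\|_{\sigma,B(0,\sqrt l+2)}\le C.$$

The class $\mathscr C$ is invariant under translation, so the same bound holds on every ball of this radius. We may therefore take

$$Z(H)=C\sum_{k\in\mathbb Z^l}(1+|k|)^{-l-1}\|\nabla\Psi_H\|_{\sigma,B(k,\sqrt l+2)}.\qquad\square$$

Gradient and Newton-type methods depend on whether the exponent reaches 1.

**THEOREM 5.2**

Let $P$ be standard normal and $1\le r<l$.

(a) If $r(r-1)<l-1$, there are recourse functions in $\mathscr C$ for which the Lipschitz constant of $\nabla\Psi_H$ on $B(0,2)$ is arbitrarily large, simultaneously for all $H$.

(b) Suppose that either $l\ge12000$ and $r(r-1)>l-1$, or $r\ge\sqrt l+\lceil\log_2l\rceil+2$. Then the conclusion of theorem 5.1 holds for some $\sigma>1$.

Moreover, let $H$ be random, let $p_i=1/K$, and, given $H$, let the $\beta_i$ be independent standard normal vectors in $H^\perp$. Then for every $\psi\in\mathscr C$ the function $\Psi^\nu$ is almost surely twice continuously differentiable, and

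$$E\sup_{|x|\le2}\|\nabla^2\Psi^\nu(x)-\nabla^2\Psi(x)\|\le C(l)K^{-1/2}. \tag{5.4}$$

*Proof*

Part (a) is theorem 2.3 with $\sigma=1$.

Under the first hypothesis of (b), let $r_0$ be the least positive integer with $r_0(r_0-1)>l-1$. Then $\sqrt l<r_0\le\sqrt l+2$. For $l\ge12000$ we have $6(\lceil\log_2l\rceil+4)\le\sqrt l$, so $r_0$ satisfies (1.5). Theorem 5.1 applies to $r_0$ with some $\sigma>1$.

For $r>r_0$, choose a random $r_0$-dimensional subspace $H_0\subset H$. The function $\Psi_H$ is a normal average of translates of $\Psi_{H_0}$. Hence (5.1) holds with $Z(H)=C\,E[Z(H_0)\mid H]$.

Under the second hypothesis, apply lemma 4.1(a) with $d=\lceil\log_2l\rceil$ to a constant multiple of $f_\delta$. Here $t=\tau/4<1$ and $j\ge\sqrt l+2$. By (5.2),

$$\Pr\{\mathscr M_Hf_\delta>\lambda\}\le C\delta^{j+1-t}\lambda^{-b}\qquad\text{for every } b>1+t+l/j.$$

Since $j(j-2)>l$, we can take $b<j+1-t$. Then (5.3) holds with the exponent $(j+1-t)/b>1$, and the rest of the proof of theorem 5.1 is unchanged.

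For (5.4), we may assume that $1<\sigma<2$. Given $H$, the functions $\nabla^2\Psi_H(\cdot-\beta_i)$ are independent, with mean $\nabla^2\Psi$. Put $X=K^{1/2}(\nabla^2\Psi^\nu-\nabla^2\Psi)$. For each $k\ge2$, (5.1) and the Marcinkiewicz–Zygmund inequality give, on $B(0,2)$,

$$E[\|X(0)\|^k\mid H]\le C_kZ(H)^k,\qquad E[\|X(x)-X(y)\|^k\mid H]\le C_kZ(H)^k|x-y|^{k(\sigma-1)}.$$

Choose $k$ with $k(\sigma-1)>l$. Kolmogorov's continuity estimate gives $E[\sup\|X\|\mid H]\le CZ(H)$. Average over $H$. □

## 6. Examples

(i) *Integration along lines.* The computations in [1] use $r=1$. For this choice, theorem 2.2 gives a recourse function with $M+1$ linear pieces for which the Lipschitz constant of $\nabla\Psi^\nu$ is at least of order $M/(KR\log M)$, for any $K$ lines with half of the mass in $B(0,R)$. No Hölder exponent above $1/l$ holds uniformly. These are worst-case statements and do not concern the two particular test problems of [1].

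(ii) *The threshold.* For $l=100$, theorem 5.2 rules out a uniformly Lipschitz gradient when $r\le10$ and gives one when $r\ge19$. For $l=40000$, it rules one out when $r\le200$ and gives one when $r\ge201$. The $L^2$ condition $r>(l+1)/2$ would require 51 and 20001 dimensions.

(iii) *No deterministic rows.* If $W'$ is absent from (1.2), the recourse functions are the maxima of finitely many linear functions. Theorems 5.1 and 5.2(b) apply as they stand. For $r\le l-2$, theorem 2.2 carries over with the loss of one dimension, as follows.

Take $\mathscr N$ from lemma 2.1 in $\mathbb R^{l-1}$. Put $\epsilon=1/(2\sqrt l)$, let $w^{(i)}$ be $w$ without its $i$th coordinate, and define

$$\psi(w)=\frac1{2l}\sum_{i=1}^l\max\Big\{0,\ \max_{n\in\mathscr N}n\cdot w^{(i)}-\epsilon w_i\Big\}.$$

Given $H$, a unit vector of $H^\perp$ has some coordinate of absolute value at least $l^{-1/2}$. Write this coordinate last. The affine subspace $\{v:(v,-\epsilon)\in H^\perp\}$ has codimension $r$ and meets $B(0,1/2)$. Hence $a=(n,-\epsilon)$ satisfies $|a_H|\le\theta$ for some $n\in\mathscr N$.

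Within distance $\rho/2$ of $w_0=(n,1/\epsilon)$, the corresponding term of $\psi$ is $\max\{0,a\cdot(w-w_0)\}/(2l)$. The other terms are convex. The proof of theorem 2.2, with $x=\xi_0+w_0$ and differences in the direction $a$, now gives (2.3) on $B(0,R+3\sqrt l)$, with $l-2$ in place of $l-1$. In this model, a uniformly Lipschitz gradient is thus impossible when $r(r-1)<l-2$.

## 7. Conclusions

Under a normal distribution, the gradient of a lower dimensional approximation cannot be guaranteed a Hölder exponent above $r^2/(l+r-1)$, uniformly in the recourse problem. In the range (1.5) this limit is exact. A random subspace reaches every smaller exponent there, so adapting the subspace to the problem does not improve the worst-case exponent.

We have not decided what happens at $\sigma=\sigma_*$, and theorem 5.1 does not cover $r$ outside (1.5). The positive results are proved for normal distributions and give bounds on bounded regions. Their constants depend on $l$, and this dependence would have to be estimated before they could be used to set step sizes in practice.
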